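# Estimation of extreme conditional value-at-risk and expected shortfall when volatility is unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage estimators of extreme conditional value-at-risk (CVaR) and conditional expected shortfall (CES) require volatility to be a function of the conditioning variables. We remove this requirement. In our model a return is a function of the covariates plus the product of an unobserved volatility and an IID innovation. The innovation has an unknown distribution with a Pareto-type tail, and volatility has more moments than the innovation. We prove that exceedance probabilities at moderate thresholds then determine the scale of the extreme conditional tail, with an error that does not depend on how fast the innovation tail approaches a Pareto tail. This leads to estimators based on a linear program, for which we obtain rates and asymptotic normality under geometric mixing. Suppose there are $d$ covariates, the Hölder smoothness is $s$, the innovation has median zero and second order exponent $\beta$, and volatility has moments of order $1+\tau$ times the largest admissible tail index. At sufficiently extreme polynomial levels, the minimax exponent for the relative error is $1/(2+\max\{1/\beta,\ d/s+1/\tau\})$. If the location also has an unobserved component, and the product of $\beta$ and the tail index is at most two, no estimator has an exponent above $1/(2+1/\beta+d/s)$.

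**Keywords and phrases.** Conditional value-at-risk, conditional expected shortfall, stochastic volatility, omitted covariates, Mellin transform, minimax rates.

**JEL classifications.** C14, C22, C58. **AMS-MS classifications.** 62G32, 62G08, 62C20.

## 1 Introduction

Let $Y_t$ be the loss on a financial asset at time $t$, and let $X_t$ collect conditioning variables, possibly including lagged returns. For $a\in(0,1)$, $a$-CVaR($x$) is the $a$-quantile $q(a|x)$ of $Y_t$ given $X_t=x$, and $a$-CES($x$) is $\mathrm{es}(a|x)=E(Y_t\mid Y_t>q(a|x),X_t=x)$. We consider their estimation from $n$ observations when $p=1-a\to0$.

Martins-Filho, Yao and Torero (2018), henceforth MYT, study this problem in the location-scale model
$$Y_t=m(X_t)+h^{1/2}(X_t)\varepsilon_t, \tag{1}$$
with IID heavy-tailed innovations. Following McNeil and Frey (2000), they estimate $m$ and $h$ and then fit a Pareto tail to the pooled standardized residuals. The effect of $x$ is therefore learned from ordinary observations, and the scarce extreme observations are spent on a single univariate tail.

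The difficulty is that (1) requires $X_t$ to contain everything that moves volatility, while nonparametric estimation requires its dimension $d$ to be small. MYT assume smoothness $s\ge 2d$ and single out the role of dimension as the problem left open by their work. One cannot simply drop variables from $h$, since (1) then fails in general. For instance, the GARCH-type design in their simulations, conditioned on one lag, does not satisfy (1). Like stochastic volatility models, it has the form
$$Y_t=m(X_t)+\sigma_t\varepsilon_t, \tag{2}$$
where $\sigma_t>0$ is unobserved and need not be a function of $X_t$. Under (2), standardizing by the conditional variance generally gives the wrong extreme quantile, even in the population (section 2).

The literature offers two routes. The first keeps an exact location-scale structure. It includes Hoga (2019) for ARMA-GARCH models, Ahmad et al. (2020) and Girard et al. (2021) for heteroscedastic regression, and Chaouch and Bouchentouf (2026) for functional covariates.

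The second route learns the effect of $x$ from exceedances of a high threshold. It includes Daouia et al. (2011) and the proportional tail model of Einmahl et al. (2016), developed for regression by Bobbia et al. (2020) and Chen and Zhou (2026). This route covers (2), but it smooths over $d$ dimensions with tail observations only. With bandwidth $b$ and a threshold exceeded once in $T$ periods, one balances a smoothing bias $b^s$, a Pareto approximation bias $T^{-\beta}$ and a standard deviation $(T/nb^d)^{1/2}$. The resulting rate is $n^{-r_0}$, where
$$1/r_0=2+1/\beta+d/s. \tag{3}$$

We show that the advantage of the first route can be retained under (2). There are four results.

a) If volatility has moments of order $(1+\tau)\alpha$, where $\alpha$ is the tail index of $\varepsilon_t$, then exceedance probabilities with return period up to about $T$ determine the scale of the extreme tail with a bias of nearly $T^{-\tau}$. The Pareto bias $T^{-\beta}$ is absent (Theorem 1).

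b) This information can be extracted without knowing or estimating the innovation distribution (Theorem 2). Under geometric mixing, any first stage with a polynomial rate then yields estimators of CVaR and CES. They are asymptotically normal when the first stage error and the tail bias are negligible (Theorem 3).

c) Over Hölder classes with median zero innovations, and at sufficiently extreme polynomial levels, the minimax rate is $n^{-r}$ up to an arbitrarily small power of $n$, where
$$1/r=2+\max\{1/\beta,\ d/s+1/\tau\} \tag{4}$$
(Theorem 4). When volatility has all moments, the sum in (3) thus becomes a maximum. No relation between $s$ and $d$ is required, and no fourth moment.

d) If a bounded unobserved term is added to the location in (2), and $\alpha\beta\le2$, no estimator improves on (3) (Theorem 5). The gain therefore does not follow from proportionality of tails alone.

The idea is as follows. By Breiman's (1965) lemma, the conditional tail is proportional to $E(\sigma_t^\alpha|X_t=x)$. For $0<z<\alpha$, the ratio $E(\sigma_t^z|X_t=x)/E\sigma_t^z$ is a ratio of moments of $(Y_t-m(X_t))_+$. Those moments are infinite at $z=\alpha$, but the ratio is analytic there, because the innovation cancels. The task is to make this continuation stable.

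Several tools come from elsewhere. Mellin transforms are standard in multiplicative deconvolution with a known error law (Belomestny and Goldenshluger, 2020). The proof of Theorem 1 combines a Wiener–Hopf factorization (Noble, 1958) with a Carleman-type formula (Aizenberg, 1993). Cancelling an unknown common factor between two signals is the cross-relation method of Xu et al. (1995). Polyanskiy et al. (2017) use complex analysis to bound the risk of an estimator defined by a linear program. To our knowledge, the inequality in Theorem 1 and its consequences for conditional extremes are new.

Section 2 gives the restrictions on the model and defines the estimators. Section 3 states the results, section 4 gives two examples, and section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Estimation of $a$-CVaR and $a$-CES

In (2), the process $\{(X_t,\sigma_t,\varepsilon_t)\}$ is strictly stationary. The innovation $\varepsilon_t$ has distribution function $F$ and is independent of the $\sigma$-field $\mathcal F_{t-1}$ generated by $\{(X_j,\sigma_j,\varepsilon_{j-1}):j\le t\}$. Volatility may depend on past innovations. We observe $\{(X_t,Y_t)\}_{t=1}^n$.

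Fix constants $0<\alpha_0<\alpha_1$, $\beta>0$, $\tau>0$ and $L\ge1$, and put
$$\kappa=(1+\tau)\alpha_1,\qquad \beta_*=\min\{\beta,\tau\},\qquad \bar F=1-F.$$
The tail index $\alpha\in[\alpha_0,\alpha_1]$ is unknown, and $\gamma=1/\alpha$. Every statement about CES additionally requires $\alpha_0>1$. The letter $C$ denotes a positive constant that may change between occurrences. It depends on the fixed constants in the statement at hand, and never on $n$ or on the particular law of the data.

**Assumption FR1:** $F$ has a density with $f(y)\le L(1\vee y)^{-\alpha-1}$ for all real $y$, and $\bar F(1)\ge1/L$.

**Assumption FR2:** For some $c_F\in[1/L,L]$, $|y^\alpha\bar F(y)-c_F|\le Ly^{-\alpha\beta}$ for $y\ge1$.

**Assumption FR3:** For a given set $\mathcal G$ with $P(X_t\in\mathcal G)\ge1/L$, and all $x\in\mathcal G$, we have $|m(x)|\le L$ and $E(\sigma_t^{-1}+\sigma_t^\kappa\mid X_t=x)\le L$.

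**Remarks on FR1–FR3:** 1. FR2 is a condition of the type introduced by Hall and Welsh (1984). A Student-t distribution with $\alpha$ degrees of freedom satisfies FR1 and FR2 with $\beta=2/\alpha$.

2\. FR3 says that, given $X_t\in\mathcal G$, volatility has a lighter tail than the innovation. Model (1), with $m$ bounded and $h$ bounded away from zero and infinity on $\mathcal G$, satisfies it for every $\tau$.

For a function $g$ and a finite signed measure $\nu$ on $(0,\infty)$, write
$$(g\star\nu)(y)=\int g(y/v)\,\nu(dv),\qquad M_\nu(z)=\int v^z\nu(dv),\qquad |\nu|_\kappa=\int(1\vee v)^\kappa|\nu|(dv).$$
For two measures, $\nu\star\nu'$ is the image of $\nu\otimes\nu'$ under multiplication, so that $M_{\nu\star\nu'}=M_\nu M_{\nu'}$. For $T\ge1$, define
$$\|g\|_T=\sup_{y>0}\ \min\{(1\vee y)^\alpha,T\}\,|g(y)|.$$
This norm measures relative error for exceedance probabilities above about $1/T$, and $T$ times absolute error for smaller ones. Since $1\vee y\le(1\vee y/v)(1\vee v)$,
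$$\|g\star\nu\|_T\le\|g\|_T|\nu|_\kappa,\qquad |\nu\star\nu'|_\kappa\le|\nu|_\kappa|\nu'|_\kappa. \tag{5}$$

Let $G_x$ be the law of $\sigma_t$ given $X_t=x$, and let $G(\cdot)=P(\sigma_t\in\cdot\,,X_t\in\mathcal G)$. Put $V_t=\sigma_t\varepsilon_t1\{X_t\in\mathcal G\}$. On $(0,\infty)$, the conditional and unconditional survival functions of $V_t$ are
$$S_x=\bar F\star G_x\quad(x\in\mathcal G),\qquad S=\bar F\star G.$$
FR2 implies that
$$|\bar F(y)-c_Fy^{-\alpha}|\le Cy^{-\alpha(1+\beta_*)}\quad\text{for all }y>0. \tag{6}$$
By FR3, $M_{G_x}(\alpha)$ and $M_G(\alpha)$ lie in $[1/C,C]$. Integrating (6) gives $S_x(y)=c_FM_{G_x}(\alpha)y^{-\alpha}(1+O(y^{-\alpha\beta_*}))$. Inverting this relation, and integrating it for CES, we obtain uniformly on $\mathcal G$
$$q(a|x)=m(x)+Q(x)\big(1+O(p^{\beta_*})\big),\qquad \mathrm{es}(a|x)=m(x)+\frac{Q(x)}{1-\gamma}\big(1+O(p^{\beta_*})\big). \tag{7}$$
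Here, for any integer $1\le N<n$,
$$Q(x)=\Big(\frac{c_FM_{G_x}(\alpha)}p\Big)^{\gamma}=u_n\Big(\frac{c(x)N}{np}\Big)^\gamma,\qquad u_n=\Big(\frac{c_FM_G(\alpha)n}N\Big)^\gamma,\qquad c(x)=\frac{M_{G_x}(\alpha)}{M_G(\alpha)}.$$
Up to normalization, $c$ is the scedasis function of Einmahl et al. (2016).

These expansions show why the usual standardization fails. Suppose that $\alpha>2$ and $P(X_t\in\mathcal G)=1$, and let $h(x)=E(\sigma_t^2|X_t=x)$. The population version of the two-stage estimator is $m(x)$ plus $h^{1/2}(x)$ times the $a$-quantile of $V_t/h^{1/2}(X_t)$. Given $X_t=x$, it is exceeded with probability
$$p\,\frac{\psi(x)}{E\psi(X_t)}(1+o(1)),\qquad \psi(x)=\frac{E(\sigma_t^\alpha|X_t=x)}{h(x)^{\alpha/2}}.$$
It therefore understates risk in the states where $\psi$ is above average, that is, where volatility is unusually uncertain.

Our procedure also has two stages. The first supplies an estimator $\hat m$ of $m$ and a bounded estimator $\hat S_x$ of $S_x$, by any method. Put
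$$\hat V_t=(Y_t-\hat m(X_t))1\{X_t\in\mathcal G\},\qquad \hat S(y)=\frac1n\sum_{t=1}^n1\{\hat V_t>y\}.$$

In the second stage, let $\hat u$ be the $(N+1)$-th largest $\hat V_t$. Define Hill's (1975) estimator
$$\hat\gamma=1/\hat\alpha=\frac1N\sum_{t:\hat V_t>\hat u}\log(\hat V_t/\hat u).$$
To estimate $c(x)$ we use the identity $S_x\star G=S\star G_x$, in which $F$ does not appear. Choose $1\le T\le n$. Among signed measures on the grid $\{e^{j/n}:j\in\mathbb Z,\ |j|\le n^2\}$, let $(\hat\nu_1,\hat\nu_2)$ solve
$$\begin{aligned}&\text{minimize}\quad \sup_{y>0}\ \min\{(1\vee y)^{\hat\alpha},T\}\,\big|(\hat S_x\star\nu_1-\hat S\star\nu_2)(y)\big|\\ &\text{subject to}\quad M_{\nu_1}(\hat\alpha)=1,\quad |\nu_1|_\kappa\le\log n,\quad |\nu_2|_\kappa\le\log n.\end{aligned} \tag{8}$$
When $\hat S_x$ is a step function with finitely many jumps, (8) is a finite linear program. Set $\hat c(x)=M_{\hat\nu_2}(\hat\alpha)$ and extrapolate as in Weissman (1978):
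$$\hat Q(x)=\hat u\Big(\frac{\hat c(x)N}{np}\Big)^{\hat\gamma},\qquad \hat q(a|x)=\hat m(x)+\hat Q(x),\qquad \widehat{\mathrm{es}}(a|x)=\hat m(x)+\frac{\hat Q(x)}{1-\hat\gamma}. \tag{9}$$
Standard errors will use
$$\hat c_1(x)=M_{\hat\nu_2}'(\hat\alpha)-\hat c(x)M'_{\hat\nu_1}(\hat\alpha),\qquad \hat D=\log\frac{\hat c(x)N}{np}-\hat\alpha\,\frac{\hat c_1(x)}{\hat c(x)}.$$
An estimator is set to zero if its formula is undefined. Under our assumptions this has probability tending to zero.

## 3 Asymptotic characterization of the proposed estimators

### 3.1 Determination of the tail and accuracy of $\hat c(x)$

The first two theorems are deterministic, and neither uses FR2.

**Theorem 1.** *Assume FR1. For every $\zeta>0$ there are $C,\delta>0$, depending only on $\zeta,\alpha_0,\alpha_1,\tau$ and $L$, such that for every $u\ge1$ and every signed measure $\nu$ with $|\nu|_\kappa<\infty$,*
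$$\sup_{z\in\mathbb C:\,|z-\alpha|\le\delta}|M_\nu(z)|\le Cu^\zeta\Big\{\sup_{0<y\le u}(1\vee y)^\alpha|(\bar F\star\nu)(y)|+u^{\alpha-\kappa}|\nu|_\kappa\Big\}. \tag{10}$$

**Remark:** Take $\nu=G_x-G_{x'}$ under FR3, and suppose $\bar F$ is regularly varying with index $-\alpha$. If $\sup_y|S_x(y)-S_{x'}(y)|\le\eta\le1$, then (10) with $u=\eta^{-1/\kappa}$ and Breiman's lemma give, for every $\zeta>0$,
$$\Big|\lim_{y\to\infty}\frac{S_x(y)}{S_{x'}(y)}-1\Big|\le C\eta^{\,1-\alpha/\kappa-\zeta}.$$
When volatility has all moments, the relative size of the extreme tails is thus almost Lipschitz in the Kolmogorov distance. This holds however slowly the ratio $S_x/S_{x'}$ approaches its limit.

**Theorem 2.** *Assume FR1 and FR3, and fix $K,\zeta>0$. For all $n$ larger than a constant, the following holds. Let $H$ be a signed measure with $\int(v^{-1}+v^\kappa)\,|H|(dv)\le K$, and put $R=M_H/M_G$. If*
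$$|\hat\alpha-\alpha|\le1/\log n\quad\text{and}\quad\|\hat S-S\|_T+\|\hat S_x-\bar F\star H\|_T\le\eta,$$
*then every solution of (8) satisfies*
$$|\hat c(x)-R(\hat\alpha)|+|\hat c_1(x)-R'(\hat\alpha)|\le n^\zeta\big(\eta+T^{-\tau}+n^{-1}\big).$$

The leading case is $H=G_x$, for which $R(\alpha)=c(x)$. The functions $S$ and $S_x$ do not identify $F$, $G$ or $G_x$, and the solutions of (8) need not converge. All of them nevertheless give nearly the same $\hat c(x)$.

### 3.2 Rates and asymptotic normality with a general first stage

From here on, limits and stochastic orders hold along any sequence of laws satisfying the assumptions with the same constants. They are therefore uniform over the model. In this subsection the covariate space is arbitrary and may change with $n$. Let $\mathcal G_0\subseteq\mathcal G$ be the set of states of interest.

**Assumption A1:** The strong mixing coefficient of $\{(X_t,\sigma_t,\varepsilon_t)\}$ at lag $l$ is at most $e^{-l/L}$.

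**Assumption A2:** There are numbers $\eta_n$, a constant $K$, and nonrandom signed measures $H_x$, possibly depending on $n$, such that:

1) for $x\in\mathcal G_0$, $\int(v^{-1}+v^\kappa)|H_x|(dv)\le K$ and $|M_{H_x}(\alpha)-M_{G_x}(\alpha)|\le\eta_n$;

2) with probability tending to one, $\sup_{\mathcal G}|\hat m-m|\le\eta_n$ and $\sup_{x\in\mathcal G_0}\|\hat S_x-\bar F\star H_x\|_T\le\eta_n$.

With $H_x=G_x$, A2 only says that the first stage has error $\eta_n$. Other choices of $H_x$ let a smoother average over volatility distributions that differ greatly, provided their $\alpha$-th moments vary smoothly.

**Theorem 3.** *Assume FR1–FR3, A1 and A2, and put $e_n=\eta_n+T^{-\tau}+(T/n)^{1/2}$. Suppose that, for some $\delta>0$, $e_n\le n^{-\delta}$, $N\ge n^\delta$ and $n^{-1/\delta}\le p\to0$.*

*a) If $\sqrt N(N/n)^{\beta_*}=O(1)$, then for every $\zeta>0$,*
$$\sup_{x\in\mathcal G_0}\Big|\frac{\hat q(a|x)}{q(a|x)}-1\Big|=O_p\Big(n^\zeta e_n+\frac{1+|\log(N/np)|}{\sqrt N}+p^{\beta_*}\Big).$$
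*The same bound holds for $\widehat{\mathrm{es}}$.*

*b) If $\sqrt N\{n^\zeta e_n+(N/n)^{\beta_*}+p^{\beta_*}\}\to0$ for some $\zeta>0$, then for $x\in\mathcal G_0$,*
$$\frac{\hat\alpha\sqrt N}{(1+\hat D^2)^{1/2}}\Big(\frac{\hat q(a|x)}{q(a|x)}-1\Big)\overset d\to\mathcal N(0,1),$$
$$\frac{\hat\alpha\sqrt N}{\{1+(\hat D+(1-\hat\gamma)^{-1})^2\}^{1/2}}\Big(\frac{\widehat{\mathrm{es}}(a|x)}{\mathrm{es}(a|x)}-1\Big)\overset d\to\mathcal N(0,1).$$

**Remark:** Suppose we know only that $\hat m$ and $\hat S_x$ have uniform absolute error $n^{-\theta}$, for some $0<\theta\le1/2$. Since $\|g\|_T\le T\sup|g|$, the choice $T=n^{\theta/(1+\tau)}$ gives $e_n=O(n^{-\theta\tau/(1+\tau)})$. When volatility has all moments, the relative error in extreme CVaR is therefore at most the absolute error of the first stage, times an arbitrarily small power of $n$, plus the error of a univariate tail problem. Dimension enters only through $\theta$. Any restriction that speeds up the first stage, such as additivity or sparsity, carries over to the tail.

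### 3.3 Minimax rates under smoothness

Let $\mathcal H(s,L)$ consist of the functions on $[0,1]^d$ whose derivatives of order less than $s$ are bounded by $L$, and whose Taylor polynomial of degree less than $s$ at any $x$ has error at most $L\|x'-x\|^s$ at any $x'$.

**Assumption A3:** 1) $X_t\in\mathbb R^d$, $\mathcal G=[0,1]^d$, and on $\mathcal G$ the law of $X_t$ has a density with values in $[1/L,L]$; 2) $m$ and $x\mapsto E(\sigma_t^\alpha|X_t=x)$ belong to $\mathcal H(s,L)$; 3) $F(0)=1/2$, and $f\ge1/L$ on $[-1/L,1/L]$.

Only one conditional moment of volatility has to be smooth. Part 3) makes $m$ the conditional median. Under (1), centering at the median is a normalization. Under (2) it is a restriction, which we use only to construct $\hat m$.

Partition $\mathcal G$ into cubes $B$ of side $1/\lceil n^{1/(2s+d)}\rceil$. Let $\hat m$ minimize
$$\max_B\Big|\sum_{t:X_t\in B}\big(1\{Y_t>g(X_t)\}-1/2\big)\Big|$$
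over $g$ in a countable, uniformly dense subset of $\mathcal H(s,L)$. Define
$$r_1=\frac1{2+d/s+1/\tau},\qquad r_2=\frac1{2+1/\beta},\qquad r=\min\{r_1,r_2\}.$$
Fix $x$ in the interior of $\mathcal G$. Let $\hat S_x(y)$ be the local polynomial regression estimate at $x$ of $1\{\hat V_t>y\}$ on $X_t$. It uses all monomials of degree less than $s$, the uniform kernel on $[-1,1]^d$, and bandwidth $b_n=n^{-r_1/s}$. Take $T=n^{r_1/\tau}$ in (8).

Call $\rho_n$ a *lower rate* for a class $\mathcal P$ if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde q}\ \sup_{P\in\mathcal P}P\Big(\Big|\frac{\tilde q}{q(a|x)}-1\Big|\ge c\rho_n\Big)>0,$$
where the infimum is over all estimators, and the same holds for CES.

**Theorem 4.** *Let $s>0$ and $d\ge1$, and let $\mathcal P$ be the class of laws satisfying FR1–FR3, A1 and A3.*

*a) Let $p=n^{-\lambda}$ with $\lambda>r/\beta_*$, and take $N=\lfloor n^{2r}\rfloor$. Uniformly over $\mathcal P$, the relative errors of $\hat q(a|x)$ and $\widehat{\mathrm{es}}(a|x)$ are $O_p(n^{-r+\zeta})$ for every $\zeta>0$. If $r_2<r_1$, they are $O_p(n^{-r_2}\log n)$.*

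*b) For the same $p$, and $L$ sufficiently large, $n^{-r}$ is a lower rate for $\mathcal P$. If $r_2<r_1$, so is $n^{-r_2}\log n$.*

*c) If $n^\delta\le N\le n^{2r-\delta}$ and $n^{-1/\delta}\le p=O(N/n)$ for some $\delta>0$, both limits in Theorem 3 b) hold.*

**Remarks:** 1. Since $r/\beta_*<1$, the theorem covers levels both within and beyond the range of the sample.

2\. The exponent $r_2$ is that of Hall and Welsh (1984) for an IID sample without covariates. When $d/s+1/\tau<1/\beta$, neither the covariates nor the unobserved volatility affect the order of the error.

3\. As $\tau\to\infty$, $2r_1\to2s/(2s+d)$. With all volatility moments, the restriction that the first stage places on $N$ in part c) is $N\le n^{2s/(2s+d)-\delta}$. This is the range in assumption A5 of MYT, now without model (1) and without $s\ge2d$.

4\. We have $r>r_0$ whenever $\tau>\beta$.

The last theorem shows that it matters that the location in (2) is a function of $X_t$.

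**Theorem 5.** *Let $\mathcal P'$ be the class of IID models $Y_t=\mu_t+\sigma_t\varepsilon_t$ with the following properties. The innovation is symmetric and independent of $(X_t,\mu_t,\sigma_t)$. The unobserved pair $(\mu_t,\sigma_t)$ lies in $[-1,1]\times[1,2]$, and $\mu_t$ is symmetric about zero given $(X_t,\sigma_t)$. FR1, FR2 and A3 hold with $m=0$.*

*Suppose that $\alpha_1\beta\le2$, that $L$ is sufficiently large, and that $p=n^{-\lambda}$ with $\lambda>r_0/\beta$. Then $n^{-r_0}$ is a lower rate for $\mathcal P'$.*

In $\mathcal P'$ the conditional tails are proportional, the scedasis function is smooth, and $Y_t$ is conditionally symmetric about zero. On the subclass with $\mu_t=0$, Theorem 4 gives any exponent below $\min\{s/(2s+d),r_2\}$, which exceeds $r_0$. The loss is therefore due to the unobserved location.

## 4 Examples

**Stochastic volatility.** Let $Y_t=\sigma_t\varepsilon_t$, where $\log\sigma_t$ is a stationary Gaussian AR(1) process independent of the Student-t innovations. Let $X_t=(Y_{t-1},\dots,Y_{t-d})$. The process is geometrically mixing, and for real $z$,
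$$E(\sigma_t^z|X_t=x)=\frac{E\big[\sigma_t^z\prod_{j=1}^d\sigma_{t-j}^{-1}f(x_j/\sigma_{t-j})\big]}{E\big[\prod_{j=1}^d\sigma_{t-j}^{-1}f(x_j/\sigma_{t-j})\big]}.$$
The denominator is the density of $X_t$. Both expectations are positive and infinitely differentiable in $x$, because $f$ has bounded derivatives and $\sigma_t$ has moments of all real orders.

Thus FR3 and A3 hold for every $\tau$ and $s$, with a suitable $L$. Taking these large, Theorem 4 a) gives the rate $n^{-r_2}\log n$ for any fixed number of lags. The estimator uses neither the Gaussian nor the Student form.

**Many portfolios.** Let $\mathbf Y_t=\mathbf A_t\boldsymbol\varepsilon_t$ be IID in $\mathbb R^J$, with $J\le n^{1-\delta}$ for some $\delta>0$. The random matrix $\mathbf A_t$ is unobserved. The vector $\boldsymbol\varepsilon_t$ is independent of it and spherically symmetric, with a marginal distribution satisfying FR1 and FR2. Let $\mathcal W$ be a set of portfolios $w$ such that
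$$E\big(\|\mathbf A_t^\top w\|^{-1}+\|\mathbf A_t^\top w\|^\kappa\big)\le L.$$
The loss $w^\top\mathbf Y_t$ has survival function $\bar F\star G_w$, where $G_w$ is the law of $\|\mathbf A_t^\top w\|$. The proof of Theorem 3 a) uses only this representation and the moment bound, so it applies with $w$ in place of $x$.

Use the losses on one fixed portfolio as $V_t$, let $\hat S_w$ be the empirical survival function, and take $T=(n/J)^{1/(2+2\tau)}$. The Vapnik–Chervonenkis bound for half-spaces gives a uniform absolute error $O_p(\sqrt{J\log n/n})$ for $\hat S_w$. With $N$ and $p$ as in Theorem 3 a), it follows that
$$\sup_{w\in\mathcal W}\Big|\frac{\hat q(a|w)}{q(a|w)}-1\Big|=O_p\Big(n^\zeta(J/n)^{\tau/(2+2\tau)}+N^{-1/2}\log n+p^{\beta_*}\Big).$$
The number of assets is compared with $n$, and it may exceed the number $N$ of tail observations.

## 5 Summary and conclusion

Estimating extreme CVaR and CES at nearly the two-stage rate does not require the conditioning variables to determine volatility. Under our regularity conditions, it is enough that they determine the location and that volatility has sufficiently many moments. The effect of the covariates on the extreme tail can then be recovered from moderate thresholds. Formula (4) gives the exact cost, in the exponent, of having fewer volatility moments.

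Some questions remain. We have not determined the factor of order $n^{o(1)}$ in the minimax rate when $r_1\le r_2$. The tuning uses the constants of the model, including $s$, $\tau$ and $\beta$. The constant in Theorem 1 comes from a compactness argument, and we make no claim about finite sample performance. Finally, our results do not cover volatility whose conditional tail is as heavy as that of the innovation.

## Appendix - Proofs

**Theorem 1.** *Proof.* Fix $0<\delta<\min\{1,\alpha_0/4,(\kappa-\alpha_1)/2\}$ with $(5+2\kappa)\delta\le\zeta$, and put $\Lambda=2\kappa/\delta$. Write $z=\alpha+w$ and $w=\xi+it$. Let $g=\bar F\star\nu$, and let $\eta$ be the supremum over $y$ in (10).

*Step 1: Mellin transforms.* By FR1, $\bar F(y)\le C(1\vee y)^{-\alpha}$, and hence $|g(y)|\le C|\nu|_\kappa(1\vee y)^{-\alpha}$. For $-\alpha<\xi<0$ define
$$\Phi(w)=\int_0^\infty y^{\alpha+w-1}\bar F(y)dy,\qquad \Psi_1(w)=\int_0^uy^{\alpha+w-1}g(y)dy,\qquad \Psi_2(w)=\int_u^\infty y^{\alpha+w-1}g(y)dy.$$
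By Fubini's theorem,
$$\Phi(w)M_\nu(\alpha+w)=\Psi_1(w)+\Psi_2(w). \tag{11}$$
The function $\Psi_2$ is holomorphic on the whole half-plane $\xi<0$. Direct integration gives
$$|\Psi_1(w)|\le C\eta\quad(-3\delta\le\xi\le-2\delta),\qquad |\Psi_2(w)|\le C|\nu|_\kappa u^\xi\quad(\xi\le-2\delta). \tag{12}$$

*Step 2: Factorization of $\Phi$.* As $(F,\alpha)$ ranges over FR1, the functions $\Phi$ are locally uniformly bounded on the strip $-4\delta<\xi<0$. By Montel's theorem, their closure under locally uniform convergence is compact. For real $w$ in this strip, $\Phi(w)\ge\bar F(1)/\alpha\ge1/(L\alpha_1)$. Hence no member of the closure vanishes identically.

Each member has finitely many zeros in any compact set. It is therefore free of zeros on some rectangle
$$\mathcal R=\{|\xi-\xi_0|\le\varrho,\ |t|\le\Lambda+1\}\subset\{-3\delta<\xi<-2\delta\},\qquad \varrho>0.$$
All nearby members are bounded away from zero on the same rectangle. Taking a finite subcover, we find for every $\Phi$ such a rectangle with $\varrho\ge1/C$ and $1/C\le|\Phi|\le C$ on it. Cauchy's estimate gives $|\Phi'/\Phi|\le C$ on $\mathcal R$. So the branch of $\log\Phi$ that is real on the real axis is bounded by $C$ on $\mathcal R$.

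For $w$ inside $\mathcal R$, write
$$\log\Phi(w)=\frac1{2\pi i}\oint_{\partial\mathcal R}\frac{\log\Phi(w')}{w'-w}dw'=\psi_+(w)+\psi_-(w),$$
where $\psi_+$ is the integral over the left side of $\mathcal R$, and $\psi_-$ is the integral over the other three sides. Each is holomorphic off its path of integration. In particular, $\psi_+$ and $\psi_-$ are holomorphic and bounded by $C$ on, respectively,
$$\mathcal R_+=\{\xi_0\le\xi\le\kappa-\alpha,\ |t|\le\Lambda\},\qquad \mathcal R_-=\{-\Lambda\le\xi\le\xi_0,\ |t|\le\Lambda\}.$$

Put $A_+(w)=e^{\psi_+(w)}M_\nu(\alpha+w)$ and $A_-(w)=e^{-\psi_-(w)}\Psi_2(w)$. These functions are continuous on their rectangles and holomorphic in the interiors. Let $I$ be the common side of the two rectangles. By (11) and (12),
$$|A_+|\le C|\nu|_\kappa\ \text{ on }\mathcal R_+,\qquad |A_-|\le C|\nu|_\kappa u^\xi\ \text{ on }\mathcal R_-,\qquad |A_+-A_-|\le C\eta\ \text{ on }I.$$

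*Step 3: A contour integral.* Let $\Omega(w)=u^{-(1-\delta)w+\delta w^2/(2\Lambda)}$, so that
$$|\Omega(w)|=u^{-\xi+\delta\xi+\delta(\xi^2-t^2)/(2\Lambda)}.$$
A point $w_0$ with $|w_0|\le\delta$ lies inside $\mathcal R_+$, at distance at least $\delta$ from the boundaries of both rectangles. Thus
$$2\pi i\,A_+(w_0)\Omega(w_0)=\oint_{\partial\mathcal R_+}\frac{A_+\Omega}{w-w_0}dw+\oint_{\partial\mathcal R_-}\frac{A_-\Omega}{w-w_0}dw,$$
the second integral being zero. The two contours traverse $I$ in opposite directions, so only $A_+-A_-$ contributes there. We bound the numerators, using $\delta\Lambda/2=\kappa$.

- On $\mathcal R_-$ we have $\xi^2/\Lambda\le-\xi$, so $|A_-\Omega|\le C|\nu|_\kappa u^{\delta\xi/2-\delta t^2/(2\Lambda)}$. This is at most $C|\nu|_\kappa u^{-\kappa}$ on the left, top and bottom sides.
- On $\mathcal R_+$ we have $|\Omega|\le u^{-\xi+2\delta\kappa-\delta t^2/(2\Lambda)}$. Hence $|A_+\Omega|\le C|\nu|_\kappa u^{\alpha-\kappa+2\delta\kappa}$ on the right, top and bottom sides.
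- On $I$ we have $|(A_+-A_-)\Omega|\le C\eta u^{3\delta+2\delta\kappa}$.

The contours have bounded length, and $|\Omega(w_0)|\ge u^{-2\delta}$. Therefore
$$|M_\nu(\alpha+w_0)|\le C|A_+(w_0)|\le Cu^{(5+2\kappa)\delta}\big(\eta+u^{\alpha-\kappa}|\nu|_\kappa\big).\qquad\square$$

**Theorem 2.** *Proof.* Since $T\le n$ and $|\hat\alpha-\alpha|\le1/\log n$, the weight in (8) is within a constant factor of the weight in $\|\cdot\|_T$.

We first construct a feasible pair. Obtain $G^\circ$ and $H^\circ$ from $G$ and $H$ by discarding the mass outside $[e^{-n},e^n]$ and rounding each remaining $v$ down to a grid point $v^\circ$. By FR1,
$$(1\vee y)^\alpha|\bar F(y/v)-\bar F(y/v^\circ)|\le L(1\vee v)^\alpha/n.$$
By the moment bounds, the integral of $(1\vee v)^\alpha$ over the discarded part is exponentially small in $n$. Hence
$$\|\bar F\star(G-G^\circ)\|_T+\|\bar F\star(H-H^\circ)\|_T\le C/n.$$
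By FR3, $G$ gives mass at least $1/(2L)$ to a fixed compact subinterval of $(0,\infty)$. So $M_G(\hat\alpha)$ and $M_{G^\circ}(\hat\alpha)$ are at least $1/C$, and the pair $(G^\circ,H^\circ)/M_{G^\circ}(\hat\alpha)$ is feasible for large $n$. By commutativity,
$$\hat S_x\star G^\circ-\hat S\star H^\circ=(\hat S_x-\bar F\star H^\circ)\star G^\circ-(\hat S-\bar F\star G^\circ)\star H^\circ.$$
By (5), the minimum in (8) is at most $C(\eta+1/n)$.

Now let $\nu=H\star\hat\nu_1-G\star\hat\nu_2$. Then $|\nu|_\kappa\le C\log n$ and
$$\bar F\star\nu=(\hat S_x\star\hat\nu_1-\hat S\star\hat\nu_2)-(\hat S_x-\bar F\star H)\star\hat\nu_1+(\hat S-S)\star\hat\nu_2.$$
Thus $\|\bar F\star\nu\|_T\le C(\eta+1/n)\log n$. Apply Theorem 1 with exponent $\alpha_0\zeta/2$ and $u=T^{1/\alpha}$, noting that $u^{\alpha-\kappa}\le T^{-\tau}$. Together with Cauchy's estimate for the derivative, it gives
$$|M_\nu(\hat\alpha)|+|M_\nu'(\hat\alpha)|\le Cn^{\zeta/2}(\eta+T^{-\tau}+1/n)\log n.$$

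The same bound holds for the value and the derivative at $\hat\alpha$ of $M_\nu/M_G=RM_{\hat\nu_1}-M_{\hat\nu_2}$. Since $M_{\hat\nu_1}(\hat\alpha)=1$, these are
$$R(\hat\alpha)-\hat c(x)\qquad\text{and}\qquad R'(\hat\alpha)-\hat c_1(x)+\{R(\hat\alpha)-\hat c(x)\}M'_{\hat\nu_1}(\hat\alpha).$$
Finally, $|M'_{\hat\nu_1}(\hat\alpha)|\le C\log n$, and $C\log^2n\le n^{\zeta/2}$ for large $n$. $\square$

The proof of Theorem 3 uses three lemmas. Write $\ell_n=\log^3n$.

**Lemma 1.** *Assume A1. Let $Z_t=\phi(X_t,\sigma_t,\varepsilon_t)$, with $|Z_t|\le1$ and $EZ_t^2\le v$. For each fixed $j$, with probability at least $1-n^{-j}$,*
$$\Big|\frac1n\sum_{t=1}^n(Z_t-EZ_t)\Big|\le C\ell_n\big(\sqrt{v/n}+1/n\big).$$

*Proof.* Theorem 2 of Merlevède et al. (2009) states that, for a centered stationary sequence bounded by $M$ with mixing coefficients as in A1, the sum of $n\ge2$ terms exceeds $y$ in absolute value with probability at most
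$$2\exp\Big\{-\frac{y^2}{C(nv_*+M^2+yM\log^2n)}\Big\}.$$
Here $v_*$ is the sum of the absolute autocovariances over all integer lags. The autocovariance of $Z_t$ at lag $l$ is at most $\min\{v,4e^{-l/L}\}$ in absolute value. Hence $v_*\le C(v\log n+1/n)$, and the claim follows. $\square$

**Lemma 2.** *Assume FR1, FR3 and A1, and let $T\le k\le n$. Let $W$ be a nonrandom function that vanishes off $\mathcal G$, with $|W|\le n/k$ and $E|W(X_t)|\le C$. Put $H(\cdot)=E[W(X_t)1\{\sigma_t\in\cdot\}]$. Outside an event of probability $O(1/n)$, the bound $\sup_{\mathcal G}|\hat m-m|\le\eta\le1$ implies*
$$\Big\|\frac1n\sum_{t=1}^nW(X_t)1\{\hat V_t>\cdot\}-\bar F\star H\Big\|_T\le C\big(\eta+\ell_n\sqrt{T/k}\big).$$

*Proof.* Treating positive and negative parts separately, we may assume $W\ge0$. For real $y$, let $\Sigma(y)=E[W(X_t)1\{\sigma_t\varepsilon_t>y\}]$, and let $\Sigma_n$ be its empirical version. On $(0,\infty)$, $\Sigma=\bar F\star H$.

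By FR1, $\sigma^{-1}f(y/\sigma)$ is at most $L/\sigma$, and it is at most $L\sigma^\alpha y^{-\alpha-1}$ for $y>0$. So FR3 gives $\Sigma(y)+|\Sigma'(y)|\le C(1\vee y)^{-\alpha}$.

Choose $O(n)$ points of $[-\infty,\infty]$ between which $\Sigma$ decreases by at most $1/n$. At each point, apply Lemma 1 to $(k/n)W(X_t)1\{\sigma_t\varepsilon_t>y\}$, with $v=(k/n)\Sigma(y)$ and $j=2$. A union bound and monotonicity give
$$|\Sigma_n(y)-\Sigma(y)|\le C\ell_n\big(\sqrt{\Sigma(y)/k}+1/k\big)\quad\text{for all }y.$$
The average in the statement lies between $\Sigma_n(y+\eta)$ and $\Sigma_n(y-\eta)$. Its distance from $\Sigma(y)$ is therefore at most
$$C\eta(1\vee y)^{-\alpha}+C\ell_n\{(1\vee y)^{-\alpha/2}k^{-1/2}+k^{-1}\}.$$
Multiply by $\min\{(1\vee y)^\alpha,T\}$ and use $T\le k$. $\square$

**Lemma 3.** *Assume FR1–FR3 and A1, and that $\sup_{\mathcal G}|\hat m-m|\le\eta_n\to0$ with probability tending to one. Let $N\to\infty$, and suppose that $B_n=\sqrt N(N/n)^{\beta_*}$ is bounded. Then*
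$$\big(\alpha\log(\hat u/u_n),\ \hat\gamma/\gamma-1\big)=N^{-1/2}(Z_{1n},Z_{2n})+O_p(\eta_n),$$
*where $(Z_{1n},Z_{2n})=O_p(1)$. If $B_n\to0$, then $(Z_{1n},Z_{2n})\overset d\to\mathcal N(0,I_2)$.*

*Proof.* We use a decomposition of the tail empirical process that is familiar for stochastic volatility; see Kulik and Soulier (2011). Let $\tilde u$ and $\tilde\gamma$ be the versions of $\hat u$ and $\hat\gamma$ computed from the $V_t$. Define
$$U_n(y)=\frac1N\sum_t1\{V_t>u_ny\},\qquad \bar U_n(y)=\frac1N\sum_tP(V_t>u_ny\mid\mathcal F_{t-1}).$$

We first control $\bar U_n$. Put $\omega_t=\sigma_t^\alpha1\{X_t\in\mathcal G\}$, $\tau_1=\tau\wedge1$ and $J_n=n^{1/(1+\tau_1)}$. By FR3, $E(\omega_t-J_n)_+\le CJ_n/n$, and $(\omega_t\wedge J_n)/J_n$ has second moment at most $C/n$. Lemma 1 and Markov's inequality give
$$\frac1n\sum_t\omega_t-M_G(\alpha)=O_p\big(\ell_nn^{-\tau_1/(1+\tau_1)}\big)=o_p(N^{-1/2}).$$
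The last equality holds because $\sqrt N=O(n^{\tau/(2\tau+1)})$ and $\tau/(2\tau+1)<\tau_1/(1+\tau_1)$. Applying (6) to $\bar F(u_ny/\sigma_t)$ now yields
$$\sqrt N\sup_{y\ge1/2}|y^\alpha\bar U_n(y)-1|=O_p(B_n)+o_p(1). \tag{13}$$

Next, let $\chi_t=1\{V_t>u_n\}\,(1,\ \alpha\log(V_t/u_n))^\top$ and
$$(\Xi_1,\Xi_2)^\top=N^{-1/2}\sum_t\{\chi_t-E(\chi_t|\mathcal F_{t-1})\}.$$
By (13) and integration by parts,
$$\frac1N\sum_tE(\chi_t\chi_t^\top|\mathcal F_{t-1})\overset p\to\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
With $\theta=\alpha(2+\tau_1)/4$, we have $\alpha/2<\theta<\alpha$, $2\theta\le\kappa$ and $\|\chi_t\|\le C((V_t)_+/u_n)^\theta$. Hence $N^{-1}\sum_t\|E(\chi_t|\mathcal F_{t-1})\|^2$ has expectation at most $C(n/N)u_n^{-2\theta}\to0$. Also $nN^{-3/2}E\|\chi_t\|^3=O(N^{-1/2})$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $(\Xi_1,\Xi_2)$ is asymptotically centered normal with the displayed covariance matrix.

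For fixed $z$, put $y_z=\exp\{z/(\alpha\sqrt N)\}$. The martingale sum $\sqrt N(U_n-\bar U_n)(y_z)-\Xi_1$ has variance at most $(n/N)|S(u_ny_z)-S(u_n)|\to0$. By (13),
$$\sqrt N(U_n(y_z)-1)=\Xi_1-z+O_p(B_n)+o_p(1),$$
where the bound on the $O_p(B_n)$ term does not depend on $z$. Since $\tilde u\le u_ny$ if and only if $U_n(y)\le1$, the variable $Z_{1n}=\alpha\sqrt N\log(\tilde u/u_n)$ is $O_p(1)$. If $B_n\to0$, monotonicity in $z$ gives $Z_{1n}=\Xi_1+o_p(1)$.

The positive $V_t$ are almost surely distinct, so $U_n(\tilde u/u_n)=1$ when $\tilde u>0$. Also $U_n(1)\overset p\to1$. Therefore
$$\tilde\gamma=\int_{\tilde u/u_n}^\infty U_n(y)\frac{dy}y=\int_1^\infty U_n(y)\frac{dy}y-(1+o_p(1))\log(\tilde u/u_n).$$
By (13), $Z_{2n}=\sqrt N(\tilde\gamma/\gamma-1)=\Xi_2-Z_{1n}+O_p(B_n)+o_p(1)$. The vector $(\Xi_1,\Xi_2-\Xi_1)$ has limit $\mathcal N(0,I_2)$.

Finally, corresponding order statistics of the $\hat V_t$ and the $V_t$ differ by at most $\eta_n$. Since $\tilde u\to\infty$ in probability, the logarithms of the largest $N+1$ of them differ by $O_p(\eta_n)$, uniformly. $\square$

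**Theorem 3.** *Proof.* We may assume $\zeta<\delta$. By Lemma 3, $|\hat\alpha-\alpha|\log n\overset p\to0$. Lemma 2, with $W=1_{\mathcal G}$ and $k=n$, gives $\|\hat S-S\|_T\le C\ell_ne_n$ with probability tending to one. Theorem 2 then applies simultaneously to all $x\in\mathcal G_0$. With $R_x=M_{H_x}/M_G$,
$$\sup_{x\in\mathcal G_0}\big\{|\hat c(x)-R_x(\hat\alpha)|+|\hat c_1(x)-R'_x(\hat\alpha)|\big\}=O_p(n^\zeta e_n). \tag{14}$$
The first two derivatives of $R_x$ are uniformly bounded near $\alpha$. Also $R_x(\alpha)=c(x)+O(\eta_n)$ and $1/C\le c(x)\le C$. By a Taylor expansion and Lemma 3,
$$\log\frac{\hat c(x)}{c(x)}=-\alpha\frac{R_x'(\alpha)}{R_x(\alpha)}\frac{Z_{2n}}{\sqrt N}+O_p(n^\zeta e_n+N^{-1}).$$
Substitute this into
$$\log\frac{\hat Q(x)}{Q(x)}=\log\frac{\hat u}{u_n}+(\hat\gamma-\gamma)\log\frac{c(x)N}{np}+\hat\gamma\log\frac{\hat c(x)}{c(x)}.$$
Since $|\log(N/np)|=O(\log n)$, we obtain, uniformly on $\mathcal G_0$,
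$$\log\frac{\hat Q(x)}{Q(x)}=\frac\gamma{\sqrt N}(Z_{1n}+D_nZ_{2n})+O_p(n^\zeta e_n+N^{-1}),\qquad D_n=\log\frac{c(x)N}{np}-\alpha\frac{R'_x(\alpha)}{R_x(\alpha)}.$$
The factor $(1-\gamma)/(1-\hat\gamma)$ in CES replaces $D_n$ by $D_n+(1-\gamma)^{-1}$.

The right-hand side is $o_p(1)$, $Q(x)\to\infty$ uniformly, and $m$ is bounded. Thus (7) gives
$$\frac{\hat q(a|x)}{q(a|x)}-1=(1+o_p(1))\log\frac{\hat Q(x)}{Q(x)}+O_p(\eta_n+p^{\beta_*}),$$
and similarly for CES. This proves a).

For b), $D_n$ is nonrandom, so $(Z_{1n}+D_nZ_{2n})/(1+D_n^2)^{1/2}\overset d\to\mathcal N(0,1)$. To see this, pass to subsequences along which the unit vector of coefficients converges. By (14), $\hat D-D_n\overset p\to0$. Slutsky's theorem completes the proof, for CES as well. $\square$

**Theorem 4.** *Proof.* a) and c). We verify A2 with $\mathcal G_0=\{x\}$ and $\eta_n=C\ell_nn^{-r_1}$.

*The estimator $\hat m$.* Let $b$ be the side of the cubes, so that $(nb^d)^{-1/2}\asymp b^s$. Put
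$$\Pi_B(g)=\frac1{nb^d}\sum_{t:X_t\in B}\big(1\{Y_t>g(X_t)\}-1/2\big).$$
This is nonincreasing in $g$, and $E\Pi_B(m)=0$. By FR3, $P(\sigma_t\le C|X_t)\ge1/2$ on $\mathcal G$. So A3 gives $E\Pi_B(m-y)\ge y/C$ and $E\Pi_B(m+y)\le-y/C$ for small $y>0$.

Take $y=C'\ell_nb^s$. By Lemma 1, with probability tending to one, $\Pi_B(m)$ and $\Pi_B(m\pm y)$ are within $C\ell_nb^s$ of their means for all $B$. On this event, $\max_B|\Pi_B(\hat m)|\le C\ell_nb^s$. Indeed, almost surely no $Y_t$ equals $m(X_t)$, so some member of the dense subset has the same criterion value as $m$.

For large $C'$, it follows that neither $\hat m\ge m+y$ nor $\hat m\le m-y$ can hold throughout a cube. By continuity, every cube contains a point where $|\hat m-m|\le y$.

On a block of $j^d$ adjacent cubes, $\hat m-m$ is within $C(jb)^s$ of a polynomial $P$ of degree less than $s$. By equivalence of norms on such polynomials, the oscillation of $P$ on one cube is at most $C/j$ times its supremum norm on the block. Fix $j$ so that this factor is at most $1/2$. Then $\sup|P|\le2(y+Cb^s)$ on the block. Hence
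$$\sup_{\mathcal G}|\hat m-m|\le C\ell_nn^{-s/(2s+d)}\le C\ell_nn^{-r_1}.$$

*The estimator $\hat S_x$.* Let $k=nb_n^d$, so that $T/k=n^{-2r_1}$. Let $\mathbf p(x')$ be the vector of monomials of degree less than $s$ in $(x'-x)/b_n$, with the constant first. Put
$$\mathbf W(x')=b_n^{-d}\,\mathbf p(x')1\{\|x'-x\|_\infty\le b_n\},\qquad \Gamma=E[\mathbf W(X_t)\mathbf p(X_t)^\top].$$
By A3, the eigenvalues of $\Gamma$ lie in $[1/C,C]$. By Lemma 1, its empirical version $\hat\Gamma$ is within $C\ell_nk^{-1/2}$ of it, with probability tending to one.

By definition, $\hat S_x(y)$ is the first coordinate of $\hat\Gamma^{-1}n^{-1}\sum_t\mathbf W(X_t)1\{\hat V_t>y\}$. Let $W$ be the first coordinate of $\Gamma^{-1}\mathbf W$, and let $H_x(\cdot)=E[W(X_t)1\{\sigma_t\in\cdot\}]$. Lemma 2, applied to each coordinate of $\mathbf W$, gives
$$\|\hat S_x-\bar F\star H_x\|_T\le C\ell_nn^{-r_1}.$$
The moment bound for $H_x$ follows from FR3 and $E|W(X_t)|\le C$. Since $E[W(X_t)P(X_t)]=P(x)$ for polynomials of degree less than $s$, A3 gives
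$$M_{H_x}(\alpha)=E\big[W(X_t)E(\sigma_t^\alpha|X_t)\big]=M_{G_x}(\alpha)+O(b_n^s).$$

Thus A2 holds, and $e_n=O(\ell_nn^{-r_1})$. Note that $r\le\beta_*/(2\beta_*+1)$. In part a), it follows that $\sqrt N(N/n)^{\beta_*}=O(1)$, while $p^{\beta_*}=o(n^{-r})$. Theorem 3 a) bounds the errors by $O_p(n^{-r_1+\zeta}+n^{-r}\log n)$ for every $\zeta>0$, which gives both claims. In part c), the conditions of Theorem 3 b) hold with any $\zeta<\delta/2$.

b) We use two-point arguments with IID observations, $X_t$ uniform on $\mathcal G$, and $m=0$. If the $\chi^2$ divergence between two laws of $(X_t,Y_t)$ is at most $C/n$, the larger error probability of any test between them based on $n$ observations is bounded away from zero (Tsybakov, 2009, Theorem 2.2). It is therefore enough to find two such laws in $\mathcal P$ whose targets have a relative difference of the required order.

Write $\alpha=\alpha_1$, and let $F_0$ have density $f_0(y)\propto(1\vee|y|)^{-\alpha-1}$.

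Suppose first that $r_1\le r_2$. Both laws have $F=F_0$. Under the first, $\sigma_t=1$. Let $\varphi$ be smooth and supported in $[-1,1]^d$, with $0\le\varphi\le1=\varphi(0)$. Define $v$ and $b$ by $v^{-\alpha\tau}=b^s=n^{-r_1}$. Under the second law, given $X_t=x'$, let $\sigma_t=v$ with probability $v^{-\kappa}\varphi((x'-x)/b)$, and $\sigma_t=1$ otherwise. Then FR3 holds, and
$$E(\sigma_t^\alpha|X_t=x')=1+(1-v^{-\alpha})\,b^s\varphi((x'-x)/b)$$
belongs to $\mathcal H(s,L)$ for large $L$. Since $v^{-1}f_0(y/v)\le v^\alpha f_0(y)$, the divergence is at most
$$Cb^dv^{\alpha-2\kappa}=Cn^{-r_1(d/s+2+1/\tau)}=C/n.$$
By (7) and $p^{\beta_*}=o(n^{-r_1})$, both targets have a relative difference of order $n^{-r_1}$.

Suppose next that $r_2<r_1$, so that $\beta_*=\beta$. We use a perturbation of the kind in Hall and Welsh (1984). Let $\sigma_t=1$, define $\Delta=u^{-\alpha\beta}=n^{-r_2}$, and compare $F_0$ with
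$$\bar F_1(y)=\bar F_0(y)(1\vee y/u)^\Delta.$$
We have $u^\Delta\to1$ and, for $y\ge1$,
$$0\le(y\wedge u)^{-\Delta}-u^{-\Delta}\le\Delta\log_+(u/y)\le Cy^{-\alpha\beta}. \tag{15}$$
So $F_1$ satisfies FR1, FR2 and A3 3) with index $\alpha-\Delta$. The likelihood ratio equals $(1-\Delta/\alpha)(y/u)^\Delta$ for $y>u$, and one elsewhere. The divergence is therefore at most $C\Delta^2u^{-\alpha}=C/n$.

Since $\lambda>r_2/\beta$, the ratio $\bar F_0(u)/p$ grows as a positive power of $n$. The two quantiles are $u(\bar F_0(u)/p)^{1/\alpha}$ and $u(\bar F_0(u)/p)^{1/(\alpha-\Delta)}$. Their relative difference is of order $\Delta\log n$. For CES, the ratio of the targets changes only by a factor $1+O(\Delta)$. $\square$

**Theorem 5.** *Proof.* Let $\alpha=\alpha_1$, $\Delta=u^{-\alpha\beta}=b^s=n^{-r_0}$ and $\alpha'=\alpha-\Delta$. Let $f_0(y)\propto(1+y^2)^{-(\alpha+1)/2}$ be a probability density. Under both hypotheses $X_t$ is uniform on $\mathcal G$, and the innovation has density
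$$f(y)=c_\Delta f_0(y)(1\vee|y|/u)^\Delta,$$
where the normalizing constant $c_\Delta$ tends to one. By (15) and $\alpha\beta\le2$, $y^{\alpha'+1}f(y)$ equals a constant plus $O(y^{-\alpha\beta})$ for $y\ge1$. Hence FR1, FR2 and A3 3) hold with index $\alpha'$.

Consider the kernel and the operator
$$K_y(\mu,\sigma)=\frac1\sigma f_0\Big(\frac{y-\mu}\sigma\Big)\propto\frac{\sigma^\alpha}{\{\sigma^2+(y-\mu)^2\}^{(\alpha+1)/2}},\qquad \mathcal L=\partial_\mu^2+\partial_\sigma^2+\frac{1-\alpha}\sigma\partial_\sigma.$$
Differentiation gives
$$\mathcal LK_y=0,\qquad \mathcal L1=0,\qquad \mathcal L\sigma^{\alpha'}=-\alpha'\Delta\,\sigma^{\alpha'-2}.$$
The first identity is the one satisfied by the Poisson kernel of Caffarelli and Silvestre (2007), and it holds for every $\alpha>0$.

Take a smooth, nonzero $\chi\ge0$ that is even in $\mu$ and compactly supported in $(-1,1)\times(1,2)$. Put $g=\mathcal L^*\chi$, where $\mathcal L^*$ is the formal adjoint, and scale $\chi$ so that $|g|\le1/2$. Then $g$ is even in $\mu$, and integration by parts gives
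$$\iint g=0,\qquad \iint K_y\,g=0\ \text{ for all }y,\qquad -\iint\sigma^{\alpha'}g\asymp\Delta. \tag{16}$$

Under the first hypothesis, $(\mu_t,\sigma_t)$ has density $1/2$ on $[-1,1]\times[1,2]$, independently of $X_t$. Under the second, its density given $X_t=x'$ is $1/2+\varphi((x'-x)/b)\,g$, with $\varphi$ as in the previous proof. By (16), the function $E(\sigma_t^{\alpha'}|X_t=\cdot)$ changes by a bump of width $b$ and height of order $\Delta=b^s$. So both laws belong to $\mathcal P'$ for large $L$.

Let $p_0$ be the density of $Y_t$ under the first hypothesis. By the second identity in (16), the conditional densities of $Y_t$ differ by
$$\varphi\Big(\frac{x'-x}b\Big)\,c_\Delta\iint K_y(\mu,\sigma)\Big\{\Big(1\vee\frac{|y-\mu|}{\sigma u}\Big)^\Delta-1\Big\}g(\mu,\sigma)\,d\mu\,d\sigma.$$
Since $|g|\le1/2$, its absolute value is at most
$$\varphi\Big(\frac{x'-x}b\Big)\,p_0(y)\Big\{\Big(1\vee\frac{|y|+1}u\Big)^\Delta-1\Big\}.$$
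For $z\ge1$ we have $z^\Delta-1\le\Delta z^\Delta\log z$, and under the first hypothesis $P(|Y_t|+1>uz)\le Cu^{-\alpha}z^{-\alpha'}$. The $\chi^2$ divergence is therefore at most
$$Cb^d\Delta^2u^{-\alpha}=C\Delta^{d/s+2+1/\beta}=C/n.$$

Under either hypothesis, the symmetry of $\mu_t$ removes the first order term in the expansion of $(y-\mu_t)^{-\alpha'}$. Since $\alpha'\beta\le2$,
$$P(Y_t>y|X_t=x)=c_FE(\sigma_t^{\alpha'}|X_t=x)\,y^{-\alpha'}\big(1+O(y^{-\alpha'\beta})\big).$$
Thus (7) holds with remainder $O(p^\beta)=o(\Delta)$. By (16), both CVaR and CES have a relative difference of order $\Delta=n^{-r_0}$ between the hypotheses. The two-point argument completes the proof. $\square$
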